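# A Short Proof of Convergence of a Particle Filtering Method for Nonlinear Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Sritharan and Xu that the unnormalized branching particle filter with $n$ particles has mean square error of order $1/n$ under the reference probability, for bounded test functions and finite time horizons. The assumptions are theirs: Lipschitz signal coefficients, non-positively correlated offspring numbers of minimal variance, and an observation function dominated along the particles by a deterministic, locally square integrable function of time. The proof is a forward induction that uses only second moments and gives an explicit constant.

*Mathematics Subject Classification.* Primary 60G35; Secondary 65C35.

*Key words and phrases.* Nonlinear filtering, particle filter, branching, mean square error.

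## 1. Introduction

Estimating a system of point vortices from noisy measurements is a problem of nonlinear filtering, and its solution has to be computed numerically. A particle filter does this with $n$ weighted samples of the signal. At regular times the samples branch, so that heavy ones are copied and light ones disappear.

A. Bain and D. Crisan [1, Chapter 9] proved a mean square error bound of order $1/n$ for this method when the observation function $h$ is bounded. Motivated by vortex dynamics, S.S. Sritharan and M. Xu [10, Theorem 5.7] replaced the constant bound by a function of time, as in condition (3.4) below. Their proof follows that of [1]. It represents the solution of the dual Zakai equation by a Feynman-Kac formula, splits the error into a telescoping sum with four kinds of terms, and estimates these with fourth and eighth moments of the weights.

The martingale decomposition of P. Del Moral [4] also rests on a dual function that depends on the observations. In discrete time there is a short forward induction, due to D. Crisan and A. Doucet [3]; see also I.S. Mbalawata and S. Särkkä [9]. That induction fixes the observations and needs a bounded likelihood, which the present assumptions do not supply.

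Our purpose is to prove the theorem of [10] directly. We adjoin to the particles two copies of the signal that carry *negative* weights and never branch. The mean square error then equals the expectation of a finite sum over pairs of particles. The diagonal of this sum is of order $1/n$. The off-diagonal part starts non-positive, is transported exactly between branching times, and increases at a branching time by at most $5/4$ times the bound on the diagonal. No dual function or evolution equation for the filter is needed, and no moment above the second.

Several ingredients come from earlier work.

- Second moments of particle filters were studied through pairs of particles by F. Cérou, P. Del Moral and A. Guyader [2] and by S. Kostov and N. Whiteley [6], in discrete time with fixed potentials.
- V.M. Lucic and A.J. Heunis [8] averaged products of two solutions of the Zakai equation over the observations in order to prove uniqueness.
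- Representing the filter by weighted independent copies of the signal is classical; see T.G. Kurtz and J. Xiong [7].
- Discarding the covariances of the offspring numbers against a non-negative function is taken from [1] and [10].

What we add is the signed pair sum (4.5), which allows the induction to be run on the error itself.

Section 2 states the filtering problem, and section 3 describes the algorithm and the assumption on $h$. Section 4 contains the whole proof.

## 2. Nonlinear Filtering Problem

The signal $X$ in $\mathbb R^d$ and the observation $Y$ in $\mathbb R^m$ satisfy

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0\sim\pi_0, \tag{2.1}$$

$$dY_t=h(X_t)\,dt+dB_t,\qquad Y_0=0. \tag{2.2}$$

Here $f$ and $\sigma$ are globally Lipschitz, $h$ is Borel, and $X_0$ and the Brownian motions $W$, $B$ are independent. For the vortex model of [10], $d$ is twice the number of vortices.

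As in [10], the error is measured under the reference probability $\tilde P$. Under $\tilde P$ the signal keeps its law and $Y$ is a Brownian motion independent of it. We work only with $\tilde P$ and write $\tilde E$ for its expectation. With $\mathcal Y_t=\sigma\{Y_r,\ r\le t\}$, the unnormalized filter is

$$\rho_t(\phi)=\tilde E[\phi(X_t)\tilde Z_t\,|\,\mathcal Y_t],\qquad 
\tilde Z_t=\exp\Big(\int_0^t h(X_r)^TdY_r-\frac12\int_0^t|h(X_r)|^2dr\Big). \tag{2.3}$$

We use the standard existence and Markov properties of (2.1); see [5, Chapter IV]. The equation has a unique strong solution from each point $x$, and its law $P_x$ is measurable in $x$. Solutions started at time $s$ and driven by Brownian increments that are independent of each other and of the past are conditionally independent given the past. Each has conditional law $P_x$, where $x$ is its starting point.

## 3. Particle Filter Method

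Fix $n\ge1$ and $\varepsilon>0$. Particle $j\in\{1,\dots,n\}$ has position $X^j_t$ and weight $w^j_t>0$. We omit $n$ from this notation. The initial positions have law $\pi_0$, and $w^j_0=1/n$.

**Motion.** Let $s\in\{0,\varepsilon,2\varepsilon,\dots\}$. For $s\le t<s+\varepsilon$, the position $X^j_t$ solves (2.1) driven by a Brownian motion $W^j$, and

$$w^j_t=w^j_s\exp\Big(\int_s^t h(X^j_r)^TdY_r-\frac12\int_s^t|h(X^j_r)|^2dr\Big). \tag{3.1}$$

**Branching.** At a time $\tau\in\{\varepsilon,2\varepsilon,\dots\}$, let $\bar w=\frac1n\sum_{j=1}^n w^j_{\tau-}$. Particle $j$ is replaced by $\lambda_j$ offspring, each with position $X^j_{\tau-}$ and weight $\bar w$. We require $\sum_j\lambda_j=n$, and we renumber the offspring from $1$ to $n$. The integers $\lambda_j$ are generated from the weights and from fresh random numbers.

The initial positions, the $W^j$, the random numbers for the different branchings, and $Y$ are mutually independent. Let $\mathcal F_t$ be generated by these data up to time $t$, and let $\mathcal F_{\tau-}$ omit the random numbers used at $\tau$. The branching rule is required to satisfy

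$$\tilde E[\lambda_j|\mathcal F_{\tau-}]=\frac{w^j_{\tau-}}{\bar w},\qquad 
\operatorname{Var}(\lambda_j|\mathcal F_{\tau-})\le\frac14,\qquad 
\operatorname{Cov}(\lambda_i,\lambda_j|\mathcal F_{\tau-})\le0\quad(i\ne j). \tag{3.2}$$

These properties are part of the description of the algorithm in [10, section 4]; see also Remark 3.2. The approximation of $\rho_t$ is

$$\rho^n_t=\sum_{j=1}^n w^j_t\,\delta_{X^j_t}. \tag{3.3}$$

This is the measure in [10, (5.37)], where $w^j_t$ is written $\psi^n_{[t/\varepsilon]\varepsilon}a^n_j(t)/n$. Throughout, $[x]$ and $\{x\}$ are the integer and fractional parts of $x$.

The assumption on $h$ is that of [10, (5.27)]. There is a deterministic Borel function $g$ such that, for all $n$, $j$ and $t$,

$$|h(X^j_t)|\le g(t)\quad\text{a.s.},\qquad G(t):=\int_0^t g(r)^2dr<\infty. \tag{3.4}$$

When $n=1$ the only particle is a copy of the signal. Hence also $|h(X_t)|\le g(t)$ a.s.

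The next two remarks explain the assumptions. The proof in section 4 does not use them.

*Remark 3.1.* It is equivalent to assume the bound in (3.4) for the signal alone, because $\sum_j\operatorname{Law}(X^j_t)$ and $\operatorname{Law}(X_t)$ have the same null sets. This is true at time $0$. It persists during the motion, since both measures evolve by the same transition kernel. It persists at a branching, since no new position is created and every particle has a positive mean number of offspring. Thus the condition in [10, Lemma 5.1] is covered as well. Linear growth of $h$ alone does not imply (3.4).

*Remark 3.2.* For completeness we check (3.2) for the sequential minimal variance rule of [1, section 9.2.1]. Fix the weights and put

$$x_j=w^j_{\tau-}/\bar w,\qquad p_j=\{x_j\},\qquad q_j=\{x_j+\dots+x_n\},\qquad c_j=p_j+q_{j+1}-q_j\in\{0,1\}\quad (j<n).$$

Start with $b_1=0$. For $j<n$, an independent coin sets $(e_j,b_{j+1})$ equal to $(b_j,c_j)$ or to $(c_j,b_j)$. Inductively $b_j$ has mean $q_j$. Since $p_j$ lies between $q_j$ and $c_j$, the coin can be biased so that $e_j$ has mean $p_j$, and then $b_{j+1}$ has mean $q_{j+1}$. Finally set $e_n=b_n$ and $\lambda_j=[x_j]+e_j$.

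Then $e_j\in\{0,1\}$ and $\sum e_j=\sum c_j=\sum p_j$. This gives the required total, means and variances. As $e_jb_{j+1}=b_jc_j$,

$$\operatorname{Cov}(e_j,b_{j+1})=-(c_j-p_j)(c_j-q_{j+1})\le0 .$$

Once the coins after the $j$-th are fixed, each $e_l$ with $l>j$ is either $b_{j+1}$ or a constant. Those coins are independent of $(e_j,b_{j+1})$, so $\operatorname{Cov}(e_j,e_l)\le0$.

## 4. Convergence Result

We adjoin two particles, numbered $0$ and $n+1$. They are copies of the signal, with initial positions and Brownian motions independent of each other and of everything above. They start with weight $-1$, their weights follow (3.1), and they take no part in the branching. Thus $-w^0_t$ and $-w^{n+1}_t$ are the likelihood $\tilde Z_t$ computed along $X^0$ and $X^{n+1}$.

We include the two new particles in $\mathcal F_t$, which leaves (3.2) unchanged. By (3.4) and Fubini's theorem, almost surely

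$$|h(X^i_r)|\le g(r)\quad\text{for almost every } r\text{ and all }0\le i\le n+1. \tag{4.1}$$

Below, $s$ is a multiple of $\varepsilon$, and either $s\le t<s+\varepsilon$ or $t=(s+\varepsilon)-$. Put $\mathcal G_s=\mathcal F_s\vee\sigma(W^0,\dots,W^{n+1})$.

**Lemma 4.1.** *Under (3.4), for $0\le i,j\le n+1$,*

$$\tilde E[w^i_tw^j_t\,|\,\mathcal G_s]=w^i_sw^j_s\exp\Big(\int_s^t h(X^i_r)^Th(X^j_r)\,dr\Big). \tag{4.2}$$

*All weights are square integrable, and*

$$S_t:=\tilde E\sum_{j=1}^n(w^j_t)^2\le\frac{e^{G(t)}}{n}. \tag{4.3}$$

*Proof.* The paths between $s$ and $t$ are $\mathcal G_s$-measurable, and the increments of $Y$ after $s$ are independent of $\mathcal G_s$. Given $\mathcal G_s$, the integral $\int_s^t(h(X^i_r)+h(X^j_r))^TdY_r$ is therefore centered Gaussian with variance $\int_s^t|h(X^i_r)+h(X^j_r)|^2dr$. Now (4.2) follows from (3.1) and the identity $|a+b|^2-|a|^2-|b|^2=2a^Tb$.

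Taking $i=j$ and using (4.1) gives $\tilde E(w^j_t)^2\le e^{G(t)-G(s)}\tilde E(w^j_s)^2$. A branching replaces $w^1,\dots,w^n$ by their average, which does not increase the sum of their squares. Since $S_0=1/n$, the remaining claims follow. □

**Theorem 4.2.** *Let $f$ and $\sigma$ be globally Lipschitz, and assume (3.2) and (3.4). For all $n\ge1$, $t\ge0$ and bounded Borel $\phi\ge0$,*

$$\tilde E\big[(\rho^n_t(\phi)-\rho_t(\phi))^2\big]\le\Big(1+\frac54\,[t/\varepsilon]\Big)\frac{e^{G(t)}}{n}\,\|\phi\|_\infty^2 . \tag{4.4}$$

*Hence Theorem 5.7 of [10] holds with $c_3^T=(1+\frac{5T}{4\varepsilon})e^{G(T)}$. In particular $\rho^n_t$ converges in expectation to $\rho_t$: for every bounded Borel $\phi$, we have $\tilde E|\rho^n_t(\phi)-\rho_t(\phi)|\to0$ as $n\to\infty$.*

*Proof.* We may assume $0\le\phi\le1$. For Borel $F:\mathbb R^d\times\mathbb R^d\to[0,1]$ define

$$Q_t(F)=\tilde E\sum_{i=0}^{n}\ \sum_{j=1}^{n+1}w^i_tw^j_t\,F(X^i_t,X^j_t), \tag{4.5}$$

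and let $U_t(F)$ be the same expression without the terms $i=j$. The omitted terms have $1\le i\le n$, so

$$U_t(F)\le Q_t(F)\le U_t(F)+S_t. \tag{4.6}$$

Given $\mathcal Y_t$, the variables $\rho^n_t(\phi)$, $w^0_t\phi(X^0_t)$ and $w^{n+1}_t\phi(X^{n+1}_t)$ are independent. By (2.3), the last two have conditional mean $-\rho_t(\phi)$. For $F(x,x')=\phi(x)\phi(x')$ we therefore have

$$Q_t(F)=\tilde E\Big[\big(\rho^n_t(\phi)+w^0_t\phi(X^0_t)\big)\big(\rho^n_t(\phi)+w^{n+1}_t\phi(X^{n+1}_t)\big)\Big]
=\tilde E\big[(\rho^n_t(\phi)-\rho_t(\phi))^2\big].$$

By (4.3) and (4.6), it suffices to prove that

$$U_t(F)\le\frac{5k}{4n}\,e^{G(t)}\quad\text{for every Borel }F\text{ with values in }[0,1], \tag{4.7}$$

where $k$ is the number of branchings that have taken place. We argue by induction, following the algorithm.

*Initial time.* For $i\ne j$ the pair $(X^i_0,X^j_0)$ has law $\pi_0\otimes\pi_0$. The corresponding products of weights in (4.5) add up to $\frac{n-1}{n}-1-1+1=-\frac1n$. Hence $U_0(F)\le0$.

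*Motion.* Let $V$ and $V'$ be independent solutions of (2.1) started at time $s$ from $x$ and $x'$. Set

$$KF(x,x')=\tilde E\Big[F(V_t,V'_t)\exp\Big(-\int_s^t\big(g(r)^2-h(V_r)^Th(V'_r)\big)^+dr\Big)\Big].$$

This is again a Borel function with values in $[0,1]$. For $i\ne j$, given $\mathcal F_s$, the paths $X^i$ and $X^j$ are independent solutions started from $X^i_s$ and $X^j_s$. Along these paths the positive part may be dropped, by (4.1). Using (4.2) and then conditioning on $\mathcal F_s$, we obtain

$$\tilde E\big[w^i_tw^j_t\,F(X^i_t,X^j_t)\big]=e^{G(t)-G(s)}\,\tilde E\big[w^i_sw^j_s\,KF(X^i_s,X^j_s)\big].$$

Summing over $i\neq j$ gives $U_t(F)=e^{G(t)-G(s)}U_s(KF)$. So (4.7) passes from $s$ to $t$.

*Branching.* At a branching time $\tau$, put $\eta_j=\bar w\lambda_j-w^j_{\tau-}$ for $1\le j\le n$, and $\eta_0=\eta_{n+1}=0$. Grouping the offspring by parent, we have

$$Q_\tau(F)=\tilde E\sum_{i=0}^n\sum_{j=1}^{n+1}(w^i_{\tau-}+\eta_i)(w^j_{\tau-}+\eta_j)\,F(X^i_{\tau-},X^j_{\tau-}).$$

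By (3.2), given $\mathcal F_{\tau-}$, the $\eta_j$ are centered and non-positively correlated, with variances at most $\bar w^2/4$. Since $0\le F\le1$, expanding the product gives

$$Q_\tau(F)\le Q_{\tau-}(F)+\frac n4\,\tilde E[\bar w^2]=Q_{\tau-}(F)+\frac14S_\tau .$$

Together with (4.6) and (4.3), this yields

$$U_\tau(F)\le U_{\tau-}(F)+S_{\tau-}+\frac14S_\tau\le U_{\tau-}(F)+\frac5{4n}\,e^{G(\tau)}.$$

So (4.7) passes from $\tau-$ to $\tau$, with $k$ increased by one. This completes the induction and proves (4.4).

The last assertion follows by applying (4.4) to $\phi^+$ and $\phi^-$ and using the Cauchy-Schwarz inequality. □

## References

1. Bain, A. and Crisan, D.: *Fundamentals of Stochastic Filtering*, Springer, New York, 2009.
2. Cérou, F., Del Moral, P., and Guyader, A.: A nonasymptotic theorem for unnormalized Feynman-Kac particle models, *Ann. Inst. Henri Poincaré Probab. Stat.* **47** (2011) 629–649.
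3. Crisan, D. and Doucet, A.: A survey of convergence results on particle filtering methods for practitioners, *IEEE Trans. Signal Process.* **50** (2002) 736–746.
4. Del Moral, P.: *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer, New York, 2004.
5. Ikeda, N. and Watanabe, S.: *Stochastic Differential Equations and Diffusion Processes*, North-Holland, Amsterdam, 1981.
6. Kostov, S. and Whiteley, N.: An algorithm for approximating the second moment of the normalizing constant estimate from a particle filter, arXiv:1602.02279 (2016).
7. Kurtz, T. G. and Xiong, J.: Particle representations for a class of nonlinear SPDEs, *Stochastic Process. Appl.* **83** (1999) 103–126.
8. Lucic, V. M. and Heunis, A. J.: On uniqueness of solutions for the stochastic differential equations of nonlinear filtering, *Ann. Appl. Probab.* **11** (2001) 182–209.
9. Mbalawata, I. S. and Särkkä, S.: Moment conditions for convergence of particle filters with unbounded importance weights, arXiv:1403.6585 (2014).
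10. Sritharan, S. S. and Xu, M.: Convergence of particle filtering method for nonlinear estimation of vortex dynamics, *Commun. Stoch. Anal.* **4(3)** (2010) 443–465.
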